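# Speed scaling with a reloadable cache

Claude

*Autonomous unpublished manuscript*

**Abstract** We study offline speed scaling on one processor with a cache whose contents may change over time. Jobs belong to recurring tasks, and the jobs of one task have disjoint time windows. Each task occupies one cache slot and has its own memory time. A job is spared its memory operation if its task is in the cache throughout the job's window, but loading a task is itself a memory operation. Computation and memory operations are preemptive. We prove a rounding theorem for this setting: a fractional cache plan can be made integral without using more space at any time, if the memory speed is multiplied by an absolute constant $\gamma$. This yields two polynomial time algorithms, neither of which enlarges the cache. If the memory has a fixed speed and is accelerated $g>\gamma$ times, we obtain a $(\frac{g}{g-\gamma})^{\alpha-1}$-approximation for the power function $s^\alpha$. Some acceleration is necessary, since finding a feasible schedule is NP-hard for $g<5/4$. If reloading is forbidden, it is NP-hard for every constant $g$. If instead the memory speed $z$ can be scaled at power $z^\beta$, we obtain a constant approximation without resource augmentation, for all fixed $\alpha,\beta>1$.

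**Keywords** Speed scaling · Cache locking · Weighted paging · Prefetching · Memory operation time · Approximation algorithms

## 1 Introduction

A processor saves energy by running as slowly as its deadlines permit. How slowly it can run depends on the time it spends waiting for memory, and hence on what is kept in the cache. Choosing speeds and managing the cache are therefore parts of one scheduling problem.

The theory of speed scaling starts from the *ideal model* of Yao et al. (1995), which has no memory operations. Jobs have release times, deadlines and workloads, and running at speed $s$ takes power $s^\alpha$. A schedule of minimum energy can be computed in polynomial time.

Seth et al. (2003) pointed out that memory time does not shrink when the processor speeds up. Wu et al. (2018) studied the algorithmic consequences. In their *with-cache model*, $N$ jobs are placed in the cache, and every other job spends a fixed time on a memory operation. They proved that minimizing energy is NP-hard and gave a dynamic program for agreeable jobs with equal memory times. For general jobs they obtained a $(2\alpha\frac{g}{g-1})^\alpha/2$-approximation when memory operations are accelerated $g>1$ times.

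In that model a slot serves one job during the entire schedule. In real-time systems, however, the same task runs many times, and locked cache contents can be replaced during execution (Puaut 2006). A slot can then be reused, but each reload competes with the jobs for time.

Replacement has been studied extensively under other objectives. Belady (1966) minimized the number of loads. Their total cost can be minimized by network flow when pages have different weights (Chrobak et al. 1991), and Bansal et al. (2012) rounded fractional weighted paging with a constant loss in expected cost. Gupta et al. (2020) gave a constant approximation for requests with time windows. In these problems loads are instantaneous. Loads take time in integrated prefetching and caching (Cao et al. 1995; Albers et al. 2000). The closest work of this kind is by Sanders et al. (2013), who decide feasibility in near-linear time when each requested block must be cached during a given interval and all blocks have the same fetch time. We know of no earlier constant-factor guarantee that combines deadlines, unequal fetch times and replacement without enlarging the cache.

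In this paper we consider recurring tasks with arbitrary memory times and a reloadable cache. All results are offline and allow preemption. Each task occupies one slot, the jobs of a task have disjoint windows, and a job counts as cached only if its task is resident throughout its window. In the *fixed-speed model*, memory operations have fixed durations, as in Wu et al. (2018). In the *scalable model*, the memory has an adjustable speed $z$ and takes power $z^\beta$. The latter model is motivated by memory frequency scaling (Deng et al. 2011).

Our results are as follows.

- A fractional cache plan can be rounded so that its occupancy does not increase at any time, while its memory speed grows by an absolute constant factor $\gamma$ (Theorem 1).
- The fixed-speed model has a $(\frac{g}{g-\gamma})^{\alpha-1}$-approximation with $g$-speed memory, $g>\gamma$, and the same cache (Theorem 4). The ratio tends to 1 as $g$ grows.
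- For $g<5/4$, even finding a feasible schedule is NP-hard (Theorem 2). Without reloading, this holds for every constant $g$ (Theorem 3).
- For fixed $\alpha,\beta>1$, the scalable model has a constant approximation without resource augmentation (Theorem 5).

The constant $\gamma$ is large, and we make no attempt to optimize it.

The main difficulty is that deadlines require a bound on the memory traffic in *every* time interval. A bound on the total or expected traffic is not enough. We first group tasks by memory time, as is usual in weighted paging, and round within each group until less than a constant amount of fractional weight remains. We then regroup the remainders by the ratio of memory time to the length of the absence it pays for. Under both groupings, the additive errors in any one interval form a geometric series.

Section 2 defines the models, and Sect. 3 proves the rounding theorem. Sections 4 and 5 treat the fixed-speed and the scalable model. Section 6 concludes.

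## 2 Formulation

There are $m$ tasks, $n$ jobs and $N$ cache slots. Task $p$ has memory time $c_p>0$ and at least one job. Job $j$ belongs to one task and has a workload $w_j\ge0$ and a window $[r_j,d_j)\subseteq[0,T)$ of length $L_j>0$, where $T$ is the last deadline. We write $c_j$ for the memory time of its task. The windows of the jobs of one task are disjoint, so we can speak of the predecessor and successor of a job within its task. All data are rational.

A *cache plan* gives each task finitely many disjoint time intervals, called *stays*. A stay starting at time 0 may be *initial*, in which case the task is *resident* throughout it. Every other stay begins with a *loading period* of positive length, and the task is resident for the rest of the stay. Outside its stays a task is *absent*. The plan *fits* if at least $m-N$ tasks are absent at every time. Thus a slot is occupied from the start of a load.

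A job is *cached* if its task is resident throughout its window. The plan has one *memory operation* for each loading period and one for each uncached job. The *size* of the operation is the memory time of the task. Its *window* is the loading period or the job's window, respectively.

A *schedule* consists of a plan that fits and a preemptive execution of all workloads and memory operations within their windows. At any time, at most one workload or one memory operation is executed. Workloads advance at the processor speed $s(t)$, and memory operations at the memory speed $z(t)$. Each speed is zero when it is not in use. The exponents $\alpha,\beta>1$ are fixed.

- In the *fixed-speed model*, memory operations run at speed 1, and the energy is $\int s^\alpha$. In a *$g$-speed schedule* they run at speed $g$. It is compared with the optimal 1-speed schedule.
- In the *scalable model*, $z(t)$ is chosen freely, and the energy is $\int s^\alpha+\int z^\beta$.

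A plan is *static* if it has no loading periods. The with-cache model of Wu et al. (2018) is the fixed-speed model restricted to static plans and one job per task.

We write OPT for the optimal energy in the model under discussion, and $E_0$ for the optimal energy of the workloads in the ideal model. Clearly $E_0\le\mathrm{OPT}$. Intervals are half-open. For $k\ge1$, the interval $kI$ has the same center as $I$ and length $k|I|$. Note that $W\subseteq I$ implies $kW\subseteq kI$.

## 3 Cache plans

We work with families whose members have a window, a size and a weight. The weight is 1 unless stated otherwise. A family has *load* at most $\kappa$ if, for every interval $I$, the sum of weight times size over the members with windows inside $I$ is at most $\kappa|I|$. Two facts will be used repeatedly. The first is classical (Horn 1974), and the second follows from the definition.

**Fact 1** *Operations can be executed preemptively within their windows at speed $z(t)$ if and only if, for every interval $I$, those with windows inside $I$ have total size at most $\int_I z$. In that case earliest deadline first (EDF) succeeds.*

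**Fact 2** *Let a family have load at most $\kappa$. Suppose that each member of a second family, with window $W$, is charged to members of the first that have the same size, at least the same total weight, and windows inside $kW$. If no member is charged more than $q$ times, the second family has load at most $qk\kappa$.*

### 3.1 Fractional plans

The *events* are time 0, the release times and the deadlines. A *segment* is an interval between consecutive events. Let $r_j^-$ be the release time of the predecessor of $j$, or 0 if there is none.

A *fractional plan* has a step function $h_p:[0,T)\to[0,1]$ for each task, which measures its absence. It also has a variable $x_{j,a}\ge0$ for each job $j$ and each event $a\in[r_j^-,r_j]$. This variable represents a memory operation for $j$ inside $[a,d_j)$. Put

$$y_j(t)=x_{j,r_j}+\sum_{t<a<r_j}x_{j,a}.$$

This function is non-increasing and right-continuous. Given a memory speed function $z$, we consider the following conditions. In (F2) and (F3), $j$ ranges over the jobs of $p$, and $t$ over $[r_j^-,d_j)$.

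- **(F1)** $\sum_{(j,a):[a,d_j)\subseteq I}c_jx_{j,a}\le\int_I z$ for every interval $I$.
- **(F2)** $h_p(t)\le y_j(t)$.
- **(F3)** $h_p(t)=0$ if $\int_{\min(t,r_j)}^{d_j}z<c_j$.
- **(F4)** $\sum_p h_p(t)\ge m-N$ for all $t\in[0,T)$.

It suffices to impose (F1) on intervals whose endpoints are events.

**Lemma 1** *Every schedule with memory speed $z$ gives a 0/1 solution of (F1)–(F4) in which each $h_p$ is constant on segments. Each job $j$ has at most one $a$ with $x_{j,a}=1$. These pairs $(j,a)$ correspond to distinct memory operations, of size $c_j$, executed inside $[a,d_j)$.*

*Proof* Delete the stays that cache no job, and end every other stay at the last deadline of a job that it caches. Stays now end only at events. Set $h_p=1$ on a segment if $p$ is absent throughout it, and $h_p=0$ otherwise. All tasks with $h_p=0$ occupy slots just before the segment ends, so (F4) holds.

If $j$ is uncached, set $x_{j,r_j}=1$ and use the operation of $j$. If $j$ is cached, take the largest event $a\in(r_j^-,r_j]$, if there is one, such that $h_p=1$ on the segment ending at $a$. The stay that caches $j$ then has a loading period inside $[a,r_j)$. Set $x_{j,a}=1$ and use this load. Set all other variables to zero.

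The operations used are distinct, which gives (F1). If $h_p(t)=1$ and $t\in[r_j^-,d_j)$, then either $j$ is uncached or the chosen $a$ exceeds $t$. This gives (F2) and (F3). □

### 3.2 Two rounding lemmas

The first lemma handles absences whose memory operations have windows about as long as the absence itself. For a family of intervals $P$ with weights $v_P$, let $v(t)$ denote the total weight of the intervals containing $t$.

**Lemma 2** *Let a finite family of intervals $P$ have weights $v_P\in[0,1]$ and sizes $0<c_P\le8|P|$. Suppose it has load at most $\kappa$ when each interval is its own window. In polynomial time we can select a subfamily that has load $O(\kappa+1)$ with unit weights, and has at least $v(t)/2$ members containing each $t$.*

*Proof* Discard intervals of weight zero. Scale times and sizes so that all lengths are at most $1/6$. We use the well-known one-third trick, with the dyadic grid and its translate by $1/3$. For cells of length $2^{-k}\le1$, an endpoint in one grid is at distance at least $2^{-k}/3$ from every endpoint in the other. Hence each $P$ lies in a cell $Q(P)$ of one of the grids with $3|P|<|Q(P)|\le6|P|$.

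The *type* of $P$ consists of this grid and the power of two $\delta\le8$ with $\delta/2<c_P/|P|\le\delta$. Order each type by non-increasing $|Q(P)|$, breaking ties arbitrarily. The *rank* of $P$ is the total weight of the members $P'$ of its type that come no later than $P$ and have $Q(P')\supseteq Q(P)$. Its *color* consists of its type and its rank rounded up to an integer. From each color, select a minimal subfamily with the same union. At most two selected intervals of a color contain any one point.

Fix a time $t$ and a type, and list in order the members with $t\in Q(P)$. Their cells are nested, so their ranks are the partial sums of their weights. Each color therefore has weight less than 2 in this list. It follows that at least $v(t)/2$ colors have a member containing $t$, which proves the covering claim.

To bound the load, fix an interval $I$. For $t\in I$, the members of the list with $|Q(P)|\le6|I|$ form a suffix. If its weight is $X(t)$, it meets at most $X(t)+2$ colors. Thus the selected intervals of this type inside $I$ have total size at most

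$$2\delta\int_I\bigl(X(t)+2\bigr)\,dt .$$

Every member counted by $X$ lies inside $13I$ and has $\delta|Q(P)|\le12c_P$. Hence $\delta\int_IX$, summed over all types, is at most $12\cdot13\kappa|I|$. The values $\delta$, summed over all types, total at most 32. The load is at most $312\kappa+128$. □

The second lemma handles absences that may end with a much shorter window. A *gap* is an interval $G=[u_G,b_G)$ with a size $c_G>0$ and finitely many weighted *options* $a\in(u_G,b_G)$, of total weight at most 1. Option $a$ has size $c_G$ and window $[a,b_G)$. It is *live* at the times $t\in[u_G,a)$.

**Lemma 3** *Suppose that the options of finitely many gaps have load at most $\kappa$. In polynomial time we can choose times $a_G\in(u_G,b_G)$ for some of the gaps so that:*

1. *the windows $[a_G,b_G)$, with sizes $c_G$, have load $O(\kappa+1)$;*
2. *at every time $t$, the number of gaps with $u_G\le t<a_G$ is at least $1/7$ of the weight of the live options of the gaps with $t\le b_G-c_G/2$.*

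*Proof* Round sizes up to powers of two, which at most doubles the load. Gaps with the same rounded size $c$ form *class $c$*. Such a gap is *eligible* at $t$ if $u_G\le t\le b_G-c/4$. Let $n_c(t)$ be the live weight in the eligible gaps of class $c$. The weight in property 2 is at most $\sum_c n_c(t)$.

We propose values for $a_G$ in two stages, and each gap keeps its largest proposal. Both stages prefer the gap that ends last, as Belady's rule does.

*Stage 1.* Sweep each class from left to right, making *selections*. A selection made at time $t$ chooses a gap, reserves options of weight 2, and is *active* during an interval $[t,\tau)$. A live option is *free* if no active selection has reserved it or chosen its gap.

Whenever the free weight is at least 2, make a selection as follows. Reserve free options of weight exactly 2. Sort them by $a$, and divide them into an early half and a late half of weight 1 each. Options may be split for these purposes. Let $\tau$ be the largest $a$ in the early half. Among the gaps of the reserved options, choose a gap $G$ with the largest $b_G$, and propose $a_G=\tau$.

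The early half has windows inside $[t,b_G)$, and the late half has windows inside $[\tau,b_G)$. An early half is no longer live when its selection ends, so the early halves of different selections are disjoint. In particular, there are at most as many selections as gaps. Free weight increases only when a gap starts or a selection ends, so the sweep takes polynomial time.

Consider the selections whose proposed windows lie in an interval $I$. Those made during $I$ have disjoint early halves with windows inside $I$. Those made earlier are all active just before $I$ starts, so they have disjoint late halves, again with windows inside $I$. Summing over the classes shows that the proposals of Stage 1 have load at most $4\kappa$.

Let $k_c(t)$ be the number of active selections of class $c$. They have chosen distinct gaps, each makes at most 3 units of live weight unfree, and less than 2 units are free. Therefore

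$$n_c(t)\le3k_c(t)+2\min\{1,n_c(t)\}.\tag{1}$$

*Stage 2.* For each class construct disjoint intervals $P_1,P_2,\dots$ as follows. Let $t_k$ be the first time, not before the end of $P_{k-1}$, at which a gap of the class is eligible. Take an eligible gap with the largest endpoint, call this endpoint $b_k$, and put

$$P_k=[t_k,\ b_k-c/8).$$

Then $|P_k|\ge c/8$. No gap is taken twice, and the intervals cover all times at which the class has an eligible gap. Give $P_k$ size $c$ and weight $\min\{1,\max_{t\in P_k}n_c(t)\}$.

We bound the load of these weighted intervals. If $P_{k+1}$ exists, any gap $G$ that is eligible at some time in $P_k$ has $b_G\le b_{k+1}$. Indeed, either $G$ is still eligible at $t_{k+1}$, or $b_G<t_{k+1}+c/4\le b_{k+1}$. In particular, $G$ is not eligible in $P_{k+2}$ or later.

Fix $I$. A class with an interval inside $I$ has $c\le8|I|$. The last such interval of each class therefore contributes at most $16|I|$ in total over all classes. Charge every other $P_k\subseteq I$ to the options counted by $n_c(t)$ at a maximizing time $t\in P_k$. Their windows lie in $[t,b_{k+1})\subseteq3I$, and each option is charged at most twice. Thus the load is at most $12\kappa+16$.

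Apply Lemma 2 to the intervals of all classes together. For each selected $P_k$, propose its right endpoint for its gap. If the proposed window lies in $I$, then $P_k$ either lies in $I$ or contains the times just before $I$. The second case occurs at most once per class, and only for $c\le8|I|$. Hence these proposals also have load $O(\kappa+1)$, and property 1 follows.

Let $q(t)$ be the number of gaps in property 2. Stage 1 gives $q(t)\ge\sum_ck_c(t)$. Selected intervals containing $t$ belong to different classes, so Stage 2 gives $q(t)\ge\frac12\sum_c\min\{1,n_c(t)\}$. Summing (1) yields $\sum_cn_c(t)\le7q(t)$. □

### 3.3 Rounding a fractional plan

We now divide the time of each task between the two lemmas. Let $b_j=(r_j+d_j)/2$. If job $i$ has successor $j$, put

$$e_i=\min\{d_i,\ b_j-L_i/2\}.$$

For a last job put $e_i=d_i$. In both cases $b_i<e_i\le d_i$. Let $e_j^-=e_i$ if $j$ has predecessor $i$, and $e_j^-=0$ otherwise. Define

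$$A_j=[r_j,e_j),\qquad B_j=[e_j^-,b_j).$$

The intervals $[e_j^-,r_j)$ and $A_j$ partition the time before the task's last deadline. The intervals $B_j$ of one task are disjoint. Moreover, $|A_j|\ge L_j/2$. If $j$ is the successor of $i$, then

$$|B_j|\ge L_i/2,\quad\text{with equality if } e_i<d_i.\tag{2}$$

A *marking* consists of a set $U$ of jobs and, for some jobs $j$, a time $a_j\in B_j$. Its *marks* are the windows $A_j$ for $j\in U$ and the windows $[a_j,b_j)$, each with size $c_j$.

**Lemma 4** *Every marking yields a plan in which the task of each job $j$ is absent on $A_j$ if $j\in U$, and on $[e_j^-,a_j)$ if $a_j$ is defined. Every task is absent from its last deadline on. Each memory operation, with window $W$, can be charged to a mark of the same task inside $15W$, so that no mark is charged more than three times.*

*Proof* If $i\in U$ has a successor $j$ with $a_j$ undefined, add the auxiliary value $a_j=e_j^-$. Define the plan on the consecutive blocks $[e_j^-,e_j)$ as follows.

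- If $a_j$ is undefined, the task is resident until $r_j$ and then absent when $j\in U$. It is resident throughout the block when $j\notin U$.
- If $a_j$ is defined and $j\in U$, the task is absent throughout the block.
- If $a_j$ is defined and $j\notin U$, the task is absent until $a_j$. It is loaded in the first half of $[a_j,b_j)$ and is resident for the rest of the block.

The task is resident at the end of the block whenever $j\notin U$. Hence the first rule either continues a stay or begins an initial stay, and the plan is valid.

Charge the operation of each job $j\in U$ to $A_j$. A loading period $W$ satisfies $[a_j,b_j)\subseteq3W$. A job $j\notin U$, with window $W$, can be uncached for only two reasons.

- Its load ends after $r_j$. Then $b_j-a_j<L_j$, so $[a_j,b_j)\subseteq3W$.
- We have $e_j<d_j$, and $a_k$ is defined for its successor $k$. Then $[a_k,b_k)\subseteq3W$ by (2).

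Charge each of these operations to the window just named. If that window is an auxiliary one, it equals $B_j$ for the successor $j$ of some $i\in U$. Charge $A_i$ instead, which lies in $5B_j$ by (2). Each mark pays for at most one load and two jobs. □

**Theorem 1** *There is an absolute constant $\gamma$ with the following property. Let $z$ be a positive step function, and let $(x,h)$ satisfy (F1)–(F3). In polynomial time we can compute a cache plan such that:*

1. *its memory operations can be executed at speed $\gamma z(t)$;*
2. *at every $t\in[0,T)$, at least $\sum_ph_p(t)$ tasks are absent, including all tasks with $h_p(t)=1$.*

**Algorithm 1** Rounding a fractional plan

1. Replace each time $t$ by $\int_0^t z$, so that $z\equiv1$. Define $b_j,e_j,A_j,B_j$ in the new time.
2. Put $j$ in $U$ if $10x_{j,r_j}\ge1$. Let $u_j$ be the first $t\in[e_j^-,r_j]$ with $10y_j(t)<1$, or $r_j$ if there is none. If $u_j>e_j^-$, set $a_j=u_j$.
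3. Apply Lemma 2 to the intervals $A_j$ with $10x_{j,r_j}<1$ and $c_j\le L_j$, using weights $10x_{j,r_j}$ and sizes $c_j$. Add the selected jobs to $U$.
4. For each $j$ with $u_j<r_j$, form a gap $[u_j,b_j)$ of size $c_j$, with options $a>u_j$ of weights $10x_{j,a}$. Apply Lemma 3. If it chooses a time for this gap, let $a_j$ be that time.
5. Apply Lemma 4, and map the plan back to the original time.

*Proof of Theorem 1* We analyze Algorithm 1 in the new time. By (F1), the windows $[a,d_j)$ with weights $10x_{j,a}$ and sizes $c_j$ have load at most 10. We have $[r_j,d_j)\subseteq3A_j$, and $[a,d_j)\subseteq3[a,b_j)$ for all $a\le r_j$. By Fact 2, the inputs of Steps 3 and 4 have load at most 30. They also meet the other hypotheses of the lemmas: $c_j\le2|A_j|$ in Step 3, and a gap has total weight $10y_j(u_j)<1$.

If Step 2 sets $a_j=u_j$, then $\sum_{a\ge u_j}10x_{j,a}\ge1$. So Fact 2 bounds the load of both kinds of marks made in Step 2. The final marking therefore has load $O(1)$. By Lemma 4 and Fact 2, the memory operations have load at most an absolute constant $\gamma$. Returning to the original time, Fact 1 gives property 1.

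Fix $t$. Call task $p$ *heavy* if $10h_p(t)\ge1$, and *light* otherwise. By (F2), a heavy task is either past its last deadline or made absent by Step 2. Also by (F2), a task is light throughout any of its intervals in Step 3 and any of its gaps in Step 4.

Let $\ell$ be the number of absent light tasks. We bound the sum of $10h_p(t)$ over the light tasks with $h_p(t)>0$, in three groups.

- Tasks that are past their last deadline or made absent by Step 2 contribute at most $\ell$.
- For any other task with $t\in A_j$, (F3) gives $c_j\le L_j$. So $A_j$ takes part in Step 3, with weight at least $10h_p(t)$. The selected intervals containing $t$ belong to distinct absent light tasks. By Lemma 2, this group contributes at most $2\ell$.
- Each remaining task has $t\in[u_j,r_j)$ for one of its jobs. The live weight of this gap is $10y_j(t)\ge10h_p(t)$, and (F3) gives $c_j\le d_j-t\le2(b_j-t)$. The gaps of one task are disjoint, so by Lemma 3 this group contributes at most $7\ell$.

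Thus $\ell\ge\sum_{p\text{ light}}h_p(t)$. Adding the heavy tasks proves property 2. □

## 4 Fixed-speed model

We first show that a small acceleration of the memory does not suffice, and that no constant acceleration suffices for static plans. We then give the algorithm.

**Theorem 2** *For every fixed $1\le g<5/4$, it is NP-hard to distinguish instances that have a 1-speed schedule from instances that have no $g$-speed schedule. This holds even if each task has at most two jobs.*

*Proof* We reduce from satisfiability. The reduction passes through the problem of covering points by one interval from each of several pairs, which was studied by Arkin et al. (2015).

Replace each occurrence of a literal $\lambda$ by a new variable $\xi$, and add the clause $\neg\xi\vee\lambda$. This preserves satisfiability. List the added clauses grouped by $\lambda$, followed by the other clauses, and number them $1,\dots,H-1$. Each literal now occurs in consecutive clauses. Thus each variable has integers $1\le t_1\le t_2\le t_3\le t_4\le H$ such that its two literals occur exactly in the clauses of $[t_1,t_2)$ and of $[t_3,t_4)$.

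Let there be $\ell$ variables, and set $N=4\ell$. Put $K_k=B^kH$ and $D_k=H+4(K_1+\dots+K_k)$, with $D_0=H$. Since $D_k/K_k\le1/B+4B/(B-1)$, we can fix an integer $B\ge2$ such that $gD_k<5K_k$ for all $k\ge1$. All workloads are zero.

Variable $k$ has four tasks, with memory times $3K_k,\,2K_k,\,2K_k,\,K_k$. Its task $u\in\{1,2,3,4\}$ has two jobs, with windows $[0,t_u)$ and $[D_k,D_k+1)$. Both windows are shorter than $K_k/g$, so both jobs must be cached.

Let $f_k(t)$ be the number of indices $u\in\{2,4\}$ with $t_u\le t$. Suppose that tasks 1 and 4 leave the cache as early as possible. Then the number of absent tasks of variable $k$ at a time $t<H$ is $f_k(t)$, plus one if $t\in[t_1,t_2)$. If tasks 2 and 3 leave instead, it is $f_k(t)$, plus one if $t\in[t_3,t_4)$.

For clause $i$, add $1+\sum_kf_k(i)$ tasks with memory time $\eta=1/(4\ell+2)$. Each has one job, with window $[i+\frac12,\ i+\frac12+\frac\eta2)$. These jobs must also be cached.

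Suppose the formula has a satisfying assignment. Start with all variable tasks resident, and for each variable let the pair corresponding to its true literal leave as early as possible. During $[i,i+1)$ there are then enough free slots for the tasks of clause $i$. These can be loaded in $[i,i+\frac12)$ and removed by $i+1$. Reload the pair of variable $k$ in $[D_{k-1},D_k)$, which has length $4K_k$. This is a 1-speed schedule.

Conversely, take a $g$-speed schedule. The tasks of variable $k$ that are absent at some time before $H$ must be loaded by $D_k$, so their memory times total less than $5K_k$. They therefore form a subset of $\{1,4\}$, $\{2,3\}$, $\{2,4\}$ or $\{3,4\}$. The last two sets cannot free more slots at any time than $\{2,3\}$ can. Make the first literal true in the case of $\{1,4\}$, and the second otherwise. At time $i+\frac12$, at least $1+\sum_kf_k(i)$ variable tasks are absent. Hence clause $i$ contains a true literal. □

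**Theorem 3** *For every fixed $g\ge1$, it is NP-hard to distinguish instances that have a static 1-speed schedule from instances that have no static $g$-speed schedule.*

The proof is given in Appendix A.

### 4.1 Approximation algorithm with resource augmentation

Computation and memory operations can be scheduled separately and then interleaved.

**Fact 3** *Take separate executions of the workloads and of the memory operations, both with piecewise constant speeds, and let $0<\theta<1$. They can be interleaved on one processor by dividing the memory speed by $\theta$ and the processor speed by $1-\theta$. This multiplies $\int z^\beta$ by $\theta^{1-\beta}$ and $\int s^\alpha$ by $(1-\theta)^{1-\alpha}$.*

To see this, cut time wherever either execution changes, and give the memory a $\theta$ fraction of each part.

**Theorem 4** *Let $g>\gamma$. In the fixed-speed model, a polynomial time algorithm either correctly reports that there is no 1-speed schedule, or returns a $g$-speed schedule with $N$ slots and energy at most*

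$$\Bigl(\frac{g}{g-\gamma}\Bigr)^{\alpha-1}E_0\ \le\ \Bigl(\frac{g}{g-\gamma}\Bigr)^{\alpha-1}\mathrm{OPT}.$$

*Proof* With $z\equiv1$ and each $h_p$ constant on segments, (F1)–(F4) form a linear program of polynomial size. Condition (F3) only fixes some variables to zero. If the program is infeasible, Lemma 1 shows that there is no 1-speed schedule.

Otherwise, Theorem 1 gives a plan that fits, by (F4), and whose operations EDF executes at speed $\gamma$. Interleave this execution with the optimal schedule of the ideal model, using Fact 3 with $\theta=\gamma/g$. □

## 5 Scalable model: approximation algorithm without resource augmentation

When $z$ is a variable, (F3) is no longer a convex condition. We replace it by a term in the objective and divide the fractional absences into two parts. For the first part, we can afford to raise $z$ until (F3) holds. The second part is sparse enough to be rounded directly. Constants in this section may depend on $\alpha$ and $\beta$.

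We need two more tools. The first is proved in Appendix B.

**Lemma 5** *Let finitely many intervals have weights $v_P\ge0$, prices $\pi_P\ge0$ and colors. Suppose that each color has weight at most 1 at every point. In polynomial time we can select a subfamily of price at most $\sum_Pv_P\pi_P$ such that each $t$ lies in at least $(v(t)-2)/4$ selected intervals, and in at most two of any one color.*

**Lemma 6** *Two cache plans can be merged into a plan in which a task is absent whenever it is absent in either of them. The operations of the merged plan form a subfamily of the operations of the two plans.*

*Proof* Group the jobs that are cached in both plans by the pair of stays that cache them. For each group, take the stay of the pair that starts later, with its loading period if it has one, and end it at the group's last deadline. The new stay lies inside both old stays and caches the whole group.

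A later group of the same task uses a different stay in at least one plan. That stay starts no earlier than the last deadline of the earlier group, so the new stays are disjoint. Every job that is now uncached was uncached in one of the two plans. □

### 5.1 Relaxation and pieces

If $m\le N$, all tasks can stay in the cache, so assume $m>N$. Let $z\ge0$ and the $h_p$ be constant on segments. Subject to (F1), (F2) and (F4), minimize

$$\Phi=\int_0^T z^\beta+\sum_{j,a}x_{j,a}\frac{c_j^\beta}{(d_j-a)^{\beta-1}}.\tag{3}$$

The minimum is at most $2\,\mathrm{OPT}$. To see this, apply Lemma 1 to an optimal schedule, and let $z$ be the segment average of the speed spent on the operations named there. By convexity, each of the two terms of (3) is at most the energy of those operations.

Put $\eta=\min_pc_p/T$. Conditions (F2) and (F4) at time 0 give $\sum x_{j,a}\ge1$, so every feasible solution has $\Phi\ge\eta^\beta T$. In the solution just described, the speed on a segment is at most $\sum_jc_j$ divided by its length. We may therefore replace $z^\beta$ by its linear interpolation at polynomially many points $0,\eta,2\eta,4\eta,\dots$, and round the objective coefficients to rationals, at a constant-factor loss. Linear programming then gives a solution $(x,h,z)$ with $\Phi=O(\mathrm{OPT})$.

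Define $A_j$ and $B_j$ as in Sect. 3.3, in the original time. The *pieces* of job $j$ are $A_j$ and the intervals

$$[b_j-2\ell,\ b_j-\ell),\qquad \ell=|B_j|/2,\ |B_j|/4,\ \dots,$$

as long as $b_j-2\ell<r_j$. The latter have $\ell>L_j/4$, so there are polynomially many, and they cover $[e_j^-,r_j)$.

Each task has at most two pieces containing a given time $t$. If $t$ is before its last deadline, one of them is *principal*: it is $A_j$ if $t\in A_j$, and the piece of $B_j$ containing $t$ if $t\in[e_j^-,r_j)$.

Give a piece $P$ of job $j$ the weight $v_P=11y_j(\inf P)$. By (F2), its task $p$ satisfies

$$11h_p(t)\le v_P\quad\text{for all } t\in P.\tag{4}$$

The *rate* $\rho_P$ is $c_j/|P|$ rounded up to a power of two, and the *price* is $\pi_P=\rho_P^\beta|P|$. A variable $x_{j,a}$ contributes only to pieces of length at least $(d_j-a)/4$. Apart from $A_j$, their lengths form a geometric sequence. Since $\pi_P\le2^\beta c_j^\beta/|P|^{\beta-1}$ and $\beta>1$, we get

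$$\sum_Pv_P\pi_P=O(\Phi).\tag{5}$$

Order all pieces by non-increasing length. Call $P$ *crowded* if the pieces of rate $\rho_P$ that meet $P$ and come no later than $P$ have total weight at least 1. Otherwise call it *sparse*. A sparse piece has weight less than 1. More generally, the sparse pieces of one rate that contain a given point have total weight less than 1, as we see by considering the last of them.

### 5.2 Crowded and sparse pieces

Set $h'_p(t)=0$ if $p$ has a sparse principal piece at $t$. Otherwise set $h'_p(t)=\min\{1,11h_p(t)\}$.

**Lemma 7** *We can compute a positive step function $z'$ with $\int_0^T(z')^\beta=O(\Phi)$ for which $(11x,h')$ satisfies (F1)–(F3).*

*Proof* Let $z_1(t)$ be twice the largest rate of a crowded piece $P$ with $t\in3P$, or zero if there is none. Put $z'=11z+z_1+\eta$.

If $P'$ meets $P$ and $|P'|\ge|P|$, then $3P\subseteq5P'$. So at every point of $3P$, for a crowded $P$, the intervals $5P'$ of the same rate have total weight at least 1. The union of the intervals $3P$ over crowded pieces of rate $\rho$ thus has length at most $5\sum_{P':\rho_{P'}=\rho}v_{P'}|P'|$. Hence $\int z_1^\beta\le5\cdot2^\beta\sum_Pv_P\pi_P$, and (5) gives the energy bound.

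Conditions (F1) and (F2) are inherited from $(x,h,z)$. For (F3), let $P$ be a crowded principal piece of task $p$ at time $t$. On any subinterval of $3P$ of length at least $|P|/2$, the integral of $z_1$ is at least $c_p$. We find such a subinterval for each job to which (F3) applies.

If $P=A_i$, these jobs are $i$ and its successor $j$, if any. The window of $i$ contains $P$. By (2), $[t,d_j)$ contains $[e_i,e_i+|P|/2)$.

Otherwise $P$ is a piece of $B_j$ and $t<r_j$. The jobs are then $j$ and, if $t<d_i$, its predecessor $i$. The interval $[t,d_j)$ contains $[b_j-|P|,b_j)$. If $t<d_i$, then $e_i<d_i$, so (2) gives $|P|\le L_i/4$. Since $t\ge e_i>b_i$, the window of $i$ contains $[t-|P|,t)$. □

Next, apply Lemma 5 to the sparse pieces, using rates as colors. Let $\mathcal S$ be the selected family.

**Lemma 8** *We can compute a plan in which each task is absent on its pieces in $\mathcal S$, and whose operations can be executed at a speed $z''$ with $\int(z'')^\beta=O(\Phi)$.*

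*Proof* Put $j$ in $U$ if $A_j\in\mathcal S$. If a piece of $B_j$ is selected, let $a_j$ be the right endpoint of the last such piece. This piece lies in $3[a_j,b_j)$. Lemma 4 gives a plan with the required absences. Each operation, with window $W$, is charged to a selected piece of its task inside $45W$, and each piece is charged at most three times.

Let $\nu(t)$ be the sum of the rates of the selected pieces containing $t$. Rates are powers of two and each occurs at most twice, so $\nu(t)$ is at most four times the largest of them. By Lemma 5 and (5),

$$\int\nu^\beta\le4^\beta\sum_{P\in\mathcal S}\pi_P=O(\Phi).$$

Let $\nu^*(t)$ be the supremum of the averages of $\nu$ over intervals containing $t$. The operations with windows inside $I$ have total size at most

$$3\int_{45I}\nu\ \le\ 135\int_I\nu^*.$$

By Fact 1, $z''=135\nu^*$ suffices. The Hardy–Littlewood maximal inequality states that $\int(\nu^*)^\beta\le C_\beta\int\nu^\beta$ for every $\beta>1$ (Stein 1970, Chap. I). This gives the energy bound. □

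### 5.3 The algorithm

**Algorithm 2** Schedule for the scalable model

1. Solve (3) within a constant factor, and classify the pieces.
2. Obtain a first plan by applying Algorithm 1 to $(11x,h')$ and $z'$.
3. Obtain a second plan from Lemma 8, and merge the two by Lemma 6.
4. Run the algorithm of Yao et al. (1995) separately on the workloads and on the operations of the merged plan. Interleave the results by Fact 3 with $\theta=1/2$.

**Theorem 5** *For fixed $\alpha,\beta>1$, Algorithm 2 runs in polynomial time and returns a schedule for the scalable model with $N$ slots and energy $O(\mathrm{OPT})$.*

*Proof* We first show that the merged plan fits. Fix $t$, and now call $p$ heavy if $11h_p(t)\ge1$. By (4), a heavy task has no sparse piece containing $t$. It therefore has $h'_p(t)=1$ and is absent in the first plan. Let there be $H$ heavy tasks, and put $q=m-N-H$. We may assume $q\ge1$.

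By (F4), the values $11h_p(t)$ of the other tasks sum to at least $11q$. If their values $h'_p(t)$ sum to at least $q$, the first plan already has $H+q$ absent tasks. Otherwise, by (4), the sparse pieces containing $t$ have weight more than $10q$. Then $\mathcal S$ has at least $(10q-2)/4\ge2q$ pieces containing $t$. They belong to at least $q$ tasks, none of them heavy, and these tasks are absent in the second plan. In both cases the merged plan has at least $m-N$ absent tasks.

Its operations can be executed at speed $\gamma z'+z''$, with energy $O(\Phi)$ by Lemmas 7 and 8. Step 4 finds an optimal execution of these operations, so $z''$ need not be computed. The total energy is at most $2^{\alpha-1}E_0+2^{\beta-1}O(\Phi)=O(\mathrm{OPT})$. Every step takes polynomial time. □

## 6 Conclusion

For recurring tasks with arbitrary memory times, a fractional cache plan can be rounded with no extra space and a constant increase in memory speed at all times. This gives near-optimal energy under constant memory acceleration, and a constant approximation without augmentation when the memory is scalable.

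Unless P = NP, the least acceleration that permits polynomial time scheduling in the fixed-speed model lies between $5/4$ and $\gamma$, and we do not know its value. We have proved no lower bound for the scalable model. Our proofs also rely on equal slot sizes, disjoint windows within a task, and residence throughout a cached job's window. It remains open whether these assumptions can be removed.

## Appendix A: Proof of Theorem 3

*Proof* We adapt an argument of Chekuri and Khanna (2004) for multidimensional packing. Let $q=\lfloor g\rfloor+1$. Given a graph with vertex set $V$ and an integer $K\le|V|$, create a task of memory time 1 for each vertex, and set $N=|V|-K$. Give each clique of at most $q$ vertices its own unit time interval. Each task of the clique has one job with this window and zero workload.

If the graph has an independent set of size $K$, caching the other tasks gives a static 1-speed schedule. Conversely, a static $g$-speed schedule leaves out at least $K$ vertices, and they contain no clique of size $q$. By Ramsey's theorem, the independence number $a$ then satisfies $K<\binom{a+q-1}{q-1}\le(a+1)^{q-1}$.

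Suppose that an algorithm distinguishes the two cases, and let $K^*\le|V|$ be the largest value it accepts. Then $a\le K^*<(a+1)^{q-1}$, so $K^*$ estimates $a$ within a factor $2|V|^{1-1/(q-1)}$. Estimating the independence number within $|V|^{1-\varepsilon}$ is NP-hard for every $\varepsilon>0$ (Zuckerman 2007). □

## Appendix B: Proof of Lemma 5

*Proof* Let $M$ be the number of intervals, and replace each $P$ by $\lfloor Mv_P\rfloor$ copies. A point $t$ lies in at least $Mv(t)-M$ copies, and in at most $M$ copies of any color. Each copy has a *usable part*, initially the whole interval. We proceed in rounds.

Let $Z$ be the set of points in at least $M$ usable parts, and stop if it is empty. Find a set $F$ of copies whose usable parts cover every point of $Z$ at least $M$ times, with two further properties:

- no member can be dropped;
- no member's usable part is strictly contained in that of a non-member.

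Starting from all copies, repeated deletions and exchanges find such a set in polynomial time. No point lies in more than $2M$ usable parts of $F$. Otherwise, among these parts, one that is neither among the $M$ starting first nor among the $M$ ending last could be dropped.

Choose an inclusion-minimal cheapest subset of $F$ whose usable parts cover $Z$. Giving each member of $F$ the value $1/M$ is a fractional cover, and interval matrices are totally unimodular. So the chosen subset can be found in polynomial time and costs at most $1/M$ of the price of $F$. Each point lies in at most two chosen usable parts.

To end the round, remove from each copy outside $F$ the chosen usable parts of its color, and discard $F$. No chosen part is strictly contained in the usable part of a remaining copy. Each removal therefore takes away only a prefix or a suffix, and usable parts remain intervals.

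Every round discards at least $M$ of the at most $M^2$ copies. The sets $F$ are disjoint, so the total price of the chosen copies is at most $\sum_Pv_P\pi_P$.

In one round, the number of usable parts containing $t$ falls by at most $4M$: at most $2M$ belong to $F$, and at most $M$ belong to each of two chosen colors. Hence $t$ lies in $Z$ for at least $(v(t)-2)/4$ rounds. Each of these rounds covers $t$, with a color that no earlier round used at $t$.

Finally, replace the chosen copies by their original intervals, and keep from each color a minimal subfamily with the same union. This does not increase the price or reduce the number of colors at any point. It leaves at most two intervals of each color at every point. □
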